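# THE PRICE OF ORDER IN NOISE-FREE BLACK-BOX OPTIMIZATION: A WEAK HILBERT DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order-based optimizers are invariant to increasing transformations of the objective, but they discard its values. We determine when this costs accuracy in noise-free optimization of objectives $\langle\theta,\phi(x)\rangle$, with $\theta$ in the unit ball of a Banach space $E$ and features of norm at most one. Suppose that some deterministic method guarantees simple regret $\varepsilon$ from $n$ exact values. We give an adaptive method that sees only the order of its observations and reaches regret $O(\Gamma\varepsilon)$ in $O(n\log^2(2/\varepsilon))$ evaluations on any domain, where $\Gamma$ is a Grothendieck number of $E$. For infinite-dimensional $E$ and the worst feature map, the loss at this budget is bounded by a constant **if and only if $E$ is a weak Hilbert space**. In every other such space, however small $\varepsilon$ and however large $K$, there are problems on which $Kn$ evaluations leave every randomized order method with constant regret. For $L_p$ spaces and $\varepsilon\le n^{-1/2}$, the worst-case loss at the same budget is $n^{|1/2-1/p|}$ up to logarithmic factors. We also determine its exponent for every infinite-dimensional Banach lattice.

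## 1 INTRODUCTION

Bayesian optimization (BO) chooses expensive evaluations with the help of a model of the objective. Its worst-case theory assumes that the objective has bounded norm, usually in a reproducing kernel Hilbert space (RKHS), and that its numerical values are observed (Bull, 2011; Iwazaki, 2025). An increasing transformation can destroy the norm bound without moving any minimizer. Ranking-based methods avoid this sensitivity by using only the order of the observations (Malherbe et al., 2016; Picheny et al., 2019).

Order-Preserving Bayesian Optimization (OPBO; Anonymous, 2026) asks when order learning should replace value regression. Its authors prove a crossover between particular estimators on independent Gaussian data and report gains from neural ranking surrogates. They note that order discards information and that their theory does not cover the adaptive loop. This leaves the question behind their comparison open: how much does the best order-based optimizer lose to an optimizer that sees the values in their most convenient representation?

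A bound for one kernel cannot settle this question. Sparse models, networks with $\ell_1$-bounded output weights, and Hölder classes are described by norms that are not Hilbertian. Values might matter for some of these norms and not for others.

We answer the question for worst-case simple regret without noise, taking deterministic value methods as the benchmark. One adaptive order method loses at most a determinant invariant of the norm, at the cost of a squared logarithm in the budget. A converse shows that, among infinite-dimensional Banach spaces, the worst-case loss over feature maps is bounded exactly for the weak Hilbert spaces of Pisier (1988). The two bounds also give the exponent of the loss for $L_p$ spaces and Banach lattices. The upper bound has no separate dependence on the input dimension, the size of the domain, or the transformation.

## 2 METHOD

### 2.1 Optimization Framework

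Let $E\neq\{0\}$ be a real normed space with unit ball $B_E$ and dual $E^*$. Let $\Omega$ be any nonempty set and $\phi:\Omega\to B_{E^*}$ a known feature map. We minimize an unknown member of the class

$$f_\theta(x)=\langle\theta,\phi(x)\rangle,\qquad \theta\in B_E .$$

Hilbert spaces give RKHS balls. Any convex symmetric class of functions bounded by one fits this framework, with its gauge as the norm and point evaluations as features. Write $g(x)=f_\theta(x)-\inf_\Omega f_\theta$ for the optimality gap. The *regret* of a run is the smallest gap among the evaluated points.

A *value method* observes $f_\theta(x)$ exactly. An *order method* learns only whether each new value is below, equal to, or above each earlier one. It therefore behaves identically on $h\circ f_\theta$ for every strictly increasing $h$, that is, on every order-preserving representation in the sense of OPBO.

**Definition 1 (Price of Order).** Let $n\ge1$ and $0<\varepsilon\le1$. A pair $(\Omega,\phi)$ is *$(n,\varepsilon)$-solvable* if some deterministic value method with at most $n$ evaluations has regret at most $\varepsilon$ for all $\theta\in B_E$. The *price of order* is

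$$P_E(n,T,\varepsilon)=\frac1\varepsilon\,\sup_{(\Omega,\phi)}\ \inf_{\mathcal A}\ \sup_{\theta\in B_E}\mathbb E[\text{regret of }\mathcal A\text{ on }f_\theta].$$

The first supremum is over $(n,\varepsilon)$-solvable pairs, and the infimum is over randomized order methods with at most $T$ evaluations.

Throughout, $b=\lceil\log_2(2/\varepsilon)\rceil$, and $|\cdot|$ denotes the Euclidean norm. The letters $c,C$ denote positive absolute constants.

### 2.2 Ranking Surrogate

Our surrogate is a *ranking*, meaning an ordered partition of $\Omega$ into finitely many classes. Write $x\preceq x'$ if the class of $x$ is no later than that of $x'$. The ranking is *$\lambda$-accurate* if

$$x\preceq x'\quad\Longrightarrow\quad g(x)\le 2g(x')+\lambda\|\theta\|.$$

The ranking with a single class is $2$-accurate. To refine a ranking, we attach every point to an evaluated point.

**Definition 2 (Anchor).** For a list $L=(x_0,\dots,x_m)$ and $\vartheta\in E$, let $V_L(\vartheta)=\sum_{i=1}^m|f_\vartheta(x_i)-f_\vartheta(x_{i-1})|$. A point $y\in L$ *anchors* $z\in\Omega$ at resolution $\lambda$ if

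$$|f_\vartheta(z)-f_\vartheta(y)|\le\tfrac18\big(V_L(\vartheta)+\lambda\|\vartheta\|\big)\qquad\text{for all }\vartheta\in E. \tag{1}$$

This condition involves only the features and the order of the list. Every point of $L$ anchors itself. When $L$ is sorted by the observations, $V_L(\theta)$ telescopes to the range of the objective on $L$.

### 2.3 Acquisition Rule

Algorithm 1 sweeps through the current ranking from best to worst and evaluates points that have no anchor. It does not need to know $n$, $\varepsilon$, $\|\theta\|$, or $h$.

> **Algorithm 1** Anchored Sweeps
>
> Start from the ranking with a single class. For $r=1,2,\dots$:
>
> 1. Set $\lambda_r=2^{1-r}$ and let $L$ be empty.
> 2. For each class of the current ranking, from best to worst:
>    - While some $z$ in the class has no anchor in $L$ at resolution $\lambda_r$, evaluate one such $z$ and insert it into $L$ in sorted position. Existing entries keep their relative order.
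>    - Fix an anchor $a(z)\in L$ for every $z$ in the class.
> 3. Replace the ranking by the one that orders points by the observed order of their anchors.

## 3 THEORETICAL ANALYSIS

We first bound the regret of Algorithm 1, then identify the obstruction to order methods, and finally compare the two. Proofs are in Appendix B.

### 3.1 What Order Feedback Achieves

When a point receives its anchor, the list contains only points ranked at least as well. The error in Eq. (1) is therefore a fraction of that point's own gap, plus a small additive term.

**Lemma 3 (A Sweep Halves the Error).** *A completed sweep at resolution $\lambda$ turns a $2\lambda$-accurate ranking into a $\lambda$-accurate ranking. It also evaluates a point of gap at most $\lambda\|\theta\|$.*

The length of a sweep is controlled by the following standard consequence of solvability, together with a classical invariant of the norm.

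**Proposition 4 (Solvability Bounds the Width).** *If $(\Omega,\phi)$ is $(n,\varepsilon)$-solvable, then all features lie within distance $\varepsilon$ of one subspace of $E^*$ of dimension at most $n$.*

**Definition 5 (Grothendieck Numbers).** For $m\ge1$, let

$$\Gamma_m(E)=\sup\Big\{\big|\det(\langle\theta_i,\psi_j\rangle)_{i,j\le k}\big|^{1/k}:\ 1\le k\le m,\ \theta_i\in B_E,\ \psi_j\in B_{E^*}\Big\}.$$

We have $\Gamma_m\ge\Gamma_1=1$. Hadamard's inequality gives $\Gamma_m\le\sqrt m$ for every space and $\Gamma_m=1$ for Hilbert spaces.

**Lemma 6 (Length of a Sweep).** *If $(\Omega,\phi)$ is $(n,\varepsilon)$-solvable and $\lambda\ge512\,\Gamma_{nb}(E)\,\varepsilon$, then a sweep at resolution $\lambda$ makes fewer than $256nb$ evaluations.*

**Theorem 7 (Regret from Order Alone).** *Let $(\Omega,\phi)$ be $(n,\varepsilon)$-solvable, and put $\lambda=1024\,\Gamma_{nb}(E)\,\varepsilon$. For every $\theta\in E$, within $256nb^2$ evaluations Algorithm 1 finds a point of gap at most $\lambda\|\theta\|$ and a $\lambda$-accurate ranking of all of $\Omega$. In particular,*

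$$P_E(n,256nb^2,\varepsilon)\le1024\,\Gamma_{nb}(E). \tag{2}$$

At this budget, every bounded convex symmetric class loses at most a factor $O(\sqrt{nb})$ in regret. For an RKHS the factor is an absolute constant.

### 3.2 What Order Feedback Misses

A value method can learn from poor points whose order is already predictable. An order method learns nothing from them. The following structure turns this difference into a lower bound.

**Definition 8 (Needle System).** An *$(n,N,\eta)$-needle system* in $E$ consists of $\theta_i\in B_E$, $\psi_i\in E^*$, and $\alpha_i,\beta_i\in\mathbb R^n$ for $i\le N$, such that $\|\psi_i\|\le\eta$, $|\alpha_i|\le1$, $|\beta_i|\le108$, and

$$\langle\theta_i,\psi_j\rangle+\langle\alpha_i,\beta_j\rangle=\delta_{ij}\qquad\text{for all }i,j\le N.$$

Thus the identity matrix splits into a part of rank at most $n$ and a part that factors through $E$ with norm at most $\eta$.

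**Proposition 9 (Needles Force a Price).** *Suppose that an infinite-dimensional Banach space $E$ has an $(n,N,\eta)$-needle system, and let $0<\varepsilon\le\min\{1,\eta/216\}$. Then there is an $(n+2,\varepsilon)$-solvable pair with finite domain on which every randomized order method with at most $N/2$ evaluations has worst-case expected regret at least $\varepsilon/(28\eta)$.*

For a linear map $u$ from a finite-dimensional Euclidean space to a normed space, let $\ell(u)=(\mathbb E\|u\zeta\|^2)^{1/2}$, where $\zeta$ is standard Gaussian. A space *contains $\ell_r^k$* if it has a subspace $2$-isomorphic to $\ell_r^k$. We write $r'$ for the conjugate exponent of $r$.

**Lemma 10 (Gaussian Needle Systems).** *Let $n,k\ge1$.*

*(a) Let $(X,X')$ be $(E,E^*)$ or $(E^*,E)$. Suppose that $u:\mathbb R^m\to X$ has norm at most $3$, and that $\chi_1,\dots,\chi_k\in B_{X'}$ and $e_1,\dots,e_k\in\mathbb R^m$ satisfy $|e_j|\le1$ and $\langle\chi_i,ue_j\rangle=\delta_{ij}$. Then $E$ has an $(n,\lceil k/2\rceil,18\ell(u)/\sqrt n)$-needle system.*

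*(b) Suppose that $E^*$ contains $\ell_r^k$, where $1\le r\le\infty$, and put $q=\max\{r,r'\}$. Then $E$ has an $(n,\lceil k/2\rceil,\eta)$-needle system with $\eta=Ck^{1/q}\sqrt{\min\{q,\log 2k\}/n}$.*

### 3.3 A Value–Order Dichotomy

A Banach space is a *weak Hilbert space* if it has weak type 2 and weak cotype 2. Pisier (1988) proved that this is equivalent to $\sup_m\Gamma_m(E)<\infty$. The class includes all Hilbert spaces and some spaces isomorphic to no Hilbert space. It includes no infinite-dimensional $L_p$ with $p\ne2$.

**Theorem 11 (Weak Hilbert Dichotomy).** *Let $E$ be an infinite-dimensional Banach space.*

*(i) If $E$ is a weak Hilbert space, there is $C_E<\infty$ such that $P_E(n,256nb^2,\varepsilon)\le C_E$ for all $n\ge1$ and $0<\varepsilon\le1$.*

*(ii) Otherwise, for every $0<\varepsilon\le1$ and $K\ge1$, there are arbitrarily large $n$ with the following property. Some $(n,\varepsilon)$-solvable pair with finite domain forces worst-case expected regret at least $10^{-4}$ on every randomized order method with at most $Kn$ evaluations.*

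There is no intermediate behavior. Either order matches values up to a constant factor, or no budget of the form $K(\varepsilon)\,n$ guarantees regret tending to zero with $\varepsilon$, however fast $K(\varepsilon)$ grows.

### 3.4 The Exponent of the Price

For the usual non-Hilbert norms, the upper and lower bounds agree quantitatively.

**Theorem 12 (Price of Order in $L_p$).** *Let $E$ be an infinite-dimensional $L_p$ space with $1\le p\le\infty$, and put $q=\max\{p,p'\}$. For $n\ge3$, $0<\varepsilon\le n^{-1/2}$, and every $T\ge1$,*

$$P_E(n,T,\varepsilon)\ge\frac{c\sqrt n}{T^{1/q}\sqrt{\min\{q,\log 2T\}}}. \tag{3}$$

*At the budget of Theorem 7,*

$$c\,b^{-3/2}\,n^{|1/2-1/p|}\le P_E(n,256nb^2,\varepsilon)\le1024\,(nb)^{|1/2-1/p|}. \tag{4}$$

By Eq. (3), matching $n$ values within a fixed factor can require $\Omega(n^{q/2})$ evaluations when $1<p<\infty$. For $p\in\{1,\infty\}$ it can require $e^{\Omega(n)}$ evaluations.

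**Corollary 13 (Type and Cotype Determine the Exponent for Lattices).** *Let $E$ be an infinite-dimensional Banach space. Let $p_*$ be the supremum of the Rademacher types of $E^*$, let $q_*$ be the infimum of its cotypes, and put*

$$\omega=\max\{1/p_*-1/2,\ 1/2-1/q_*\}.$$

*For $n\ge3$, $0<\varepsilon\le n^{-1/2}$, and every $\delta>0$,*

$$c\,b^{-3/2}n^{\omega}\le P_E(n,256nb^2,\varepsilon)\le C_{E,\delta}\,(nb)^{2\omega+\delta}.$$

*If $E$ is a Banach lattice, the upper exponent can be replaced by $\omega+\delta$.*

## 4 CONCLUSION

In noise-free worst-case optimization over a norm ball, the cost of discarding values is governed by the norm. Anchored sweeps match every deterministic value method up to a Grothendieck number in regret and a squared logarithm in budget. Among infinite-dimensional spaces, the loss stays bounded over all feature maps exactly in the weak Hilbert case. For $L_p$ with $p\ne2$, some problems carry a polynomial loss at this budget that no ranking surrogate or acquisition rule can remove.

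## A RELATED WORK

OPBO (Anonymous, 2026) is the source of our question. Malherbe et al. (2016) analyze optimization over ranking structures, and Picheny et al. (2019) develop an ordinal BO model. Kayal et al. (2025) bound kernel regret under noisy preferences. For convex objectives, comparisons are measured against values by Jamieson et al. (2012) and Richtárik & Mahran (2026). We know of no earlier published characterization of the norms for which order can replace values.

The closest algorithmic work is the inference-dimension method of Kane et al. (2017), from which we take the use of consecutive differences in a sorted sample. Cohen-Addad et al. (2025) adapt it to exact linear optimization. They use $O(k\log k\log|\Omega|)$ comparisons at conic dimension $k$, which is $\widetilde O(d^2)$ on subsets of $\{0,1\}^d$. Algorithm 1 targets approximate optimization and avoids the factor $\log|\Omega|$. For Euclidean features in $\mathbb R^d$ it uses $O(d\log^2(2/\varepsilon))$ evaluations. Counting possible orders shows that some growth with $\log(1/\varepsilon)$ is necessary (Teytaud & Gelly, 2006).

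The sequence extracted in Lemma 6 is a variant of an eluder sequence (Russo & Van Roy, 2013). Comparing triangular matrices with widths comes from reduced basis theory (Binev et al., 2011; DeVore et al., 2013), where Wojtaszczyk (2015) obtains the factor $n^{|1/2-1/p|}$ for greedy approximation in $L_p$. Proposition 4 is the classical zero-function argument (Novak, 1988). The Gaussian approximation in Lemma 10 follows Mathé (1991).

## B PROOFS

### B.1 Facts from Banach Space Theory

We use the following published results. For a linear map $u$ on a Euclidean space, let $c_k(u)=\inf\{\|u|_S\|:\operatorname{codim}S<k\}$. A Banach space $X$ has *weak cotype 2* if there is $C_X$ such that $\sqrt k\,c_k(u)\le C_X\ell(u)$ for all $k$, $m$, and $u:\mathbb R^m\to X$.

**(F1) Duality.** Let $U\subset E^*$ be finite-dimensional. Then $\operatorname{dist}(\psi,U)=\sup\{\langle\theta,\psi\rangle:\theta\in B_E,\ \theta\text{ annihilates }U\}$. Every functional on $U$ of norm less than $t$ is represented by some $\theta\in E$ with $\|\theta\|\le t$ (Helly's lemma).

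**(F2) Dvoretzky's theorem.** Every infinite-dimensional Banach space contains $\ell_2^k$ for all $k$ (Pisier, 1989, Chapter 4).

**(F3) Weak Hilbert spaces.** If $E$ is $K$-convex and both $E$ and $E^*$ have weak cotype 2, then $E$ is a weak Hilbert space. Weak Hilbert spaces satisfy $\sup_m\Gamma_m(E)<\infty$ (Pisier, 1988; 1989, Chapters 10–12 and 15). If $E$ is not $K$-convex, then neither is $E^*$, and $E^*$ contains $\ell_1^k$ for all $k$ (Pisier, 1982).

**(F4) Type and cotype.** If $E$ is infinite-dimensional, then $E^*$ contains $\ell_{p_*}^k$ and $\ell_{q_*}^k$ for all $k$ (Maurey & Pisier, 1976).

**(F5) Euclidean distance.** Let $D_m(Y)$ be the supremum of the Banach–Mazur distances to Euclidean space over subspaces of $Y$ of dimension at most $m$.

- If $Y=L_r$, then $D_m(Y)\le m^{|1/2-1/r|}$ (Lewis, 1978).
- If $Y$ has type $r$ and cotype $s$, then $D_m(Y)=O(m^{1/r-1/s})$ (König et al., 1980).
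- Let $1<r<2$. A Banach lattice $Y$ with some type above $r$ and some cotype below $r'$ is $r$-convex and $r'$-concave (Lindenstrauss & Tzafriri, 1979, Section 1.f). For such a lattice, $D_m(Y)=O(m^{1/r-1/2})$ (Pisier, 1979).

### B.2 Proof of Lemma 3

*Proof.* When $a(z)$ is fixed, the list $L$ is sorted and each of its points $y$ satisfies $y\preceq z$ in the old ranking. Since gaps are nonnegative,

$$V_L(\theta)=\max_L g-\min_L g\le2g(z)+2\lambda\|\theta\|.$$

Equation (1) then gives

$$|g(z)-g(a(z))|\le\tfrac14g(z)+\tfrac38\lambda\|\theta\|. \tag{5}$$

If $x\preceq x'$ in the new ranking, then $g(a(x))\le g(a(x'))$. Applying Eq. (5) to both points yields

$$\tfrac34g(x)\le\tfrac54g(x')+\tfrac34\lambda\|\theta\|,$$

so the new ranking is $\lambda$-accurate. By Eq. (5), the best evaluated point has gap at most $\frac54g(z)+\frac38\lambda\|\theta\|$ for every $z$. Taking the infimum over $z$ finishes the proof. □

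### B.3 Proof of Proposition 4

*Proof.* Run the value method on the zero function, and let $U$ be the span of the features it evaluates. Suppose that $\theta\in B_E$ annihilates $U$. The runs on $f_\theta$ and $f_{-\theta}$ then coincide with the zero run, and all observed values are zero. The regret guarantee forces $|f_\theta(x)|\le\varepsilon$ for all $x$. By (F1), $\operatorname{dist}(\phi(x),U)\le\varepsilon$. □

### B.4 Proof of Lemma 6

*Proof.* Put $N=nb$ and $\Gamma=\Gamma_N(E)$. Suppose that the list reaches $256N$ points, and stop the sweep at that moment.

**Pairing.** Pair the first and second entries of this sorted list, then the third and fourth, and so on. In each pair call the point inserted later $z_t$ and the other $y_t$. Number the $128N$ pairs by the insertion time of $z_t$, and set $\Delta_t=\phi(z_t)-\phi(y_t)$.

Let $L_t$ be the list just before $z_t$ was inserted. It contains $y_t$ and both points of every pair $s<t$. The points of each such pair are adjacent in the final list, so they are adjacent in $L_t$. Hence

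$$V_{L_t}(\vartheta)\ge\sum_{s<t}|\langle\vartheta,\Delta_s\rangle|\qquad\text{for all }\vartheta\in E.$$

Since $y_t$ did not anchor $z_t$, some $\vartheta_t$ violates Eq. (1). After multiplying it by a scalar, the matrix $M_{ts}=\langle\vartheta_t,\Delta_s\rangle$ satisfies

$$M_{tt}=1,\qquad\sum_{s<t}|M_{ts}|<8,\qquad\|\vartheta_t\|<8/\lambda.$$

**Thinning.** Color the indices in increasing order with $128$ colors. Give $t$ a color that minimizes the sum of $|M_{ts}|$ over earlier $s$ of that color. This sum is at most $1/16$. Keep $N$ indices of one color, and let $M$ now denote the corresponding principal submatrix.

Let $Z$ be the strictly lower triangular part of $M$. Then $\det(M-Z)=1$. Every row of $Z$ has $\ell_1$ norm at most $1/16$, so every $j\times j$ minor of $Z$ is at most $16^{-j}$ in absolute value.

**Minors of $M$.** By Proposition 4, we can write $\Delta_s=v_s+\psi_s$, where $\|v_s\|\le4$, $\|\psi_s\|\le2\varepsilon$, and all $v_s$ lie in one subspace of dimension at most $n$. Expand a $k\times k$ minor of $M$ by multilinearity in its columns. This gives $2^k$ determinants. Those using more than $n$ of the vectors $v_s$ vanish. By Definition 5, one using $j\le n$ of them has absolute value at most

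$$\Gamma^k(8/\lambda)^k4^j(2\varepsilon)^{k-j}\le(16\Gamma\varepsilon/\lambda)^k(2/\varepsilon)^n.$$

We have $\lambda\ge512\Gamma\varepsilon$ and $(2/\varepsilon)^n\le2^N$. Thus every $k\times k$ minor of $M$ is at most $16^{-k}2^N$ in absolute value, including the empty minor.

**Contradiction.** The determinant of a sum expands as

$$\det(M-Z)=\sum_{|I|=|J|}\pm\det M_{I,J}\,\det Z_{I^c,J^c}.$$

There are at most $4^N$ terms, each at most $16^{-N}2^N$ in absolute value. Hence $1\le2^{-N}$, which is false. □

### B.5 Proof of Theorem 7

*Proof.* Write $\Gamma=\Gamma_{nb}(E)$. If $512\Gamma\varepsilon>1$, then $\lambda>2$, so the initial ranking and the first evaluated point suffice.

Otherwise, let $R\ge1$ be the largest index with $\lambda_R\ge512\Gamma\varepsilon$. Then $R\le b$ and $\lambda_R<1024\Gamma\varepsilon$. By Lemma 6, the first $R$ sweeps finish within $256nb^2$ evaluations. Induction with Lemma 3, starting from the $2$-accurate ranking, gives a $\lambda_R$-accurate ranking and a point of gap at most $\lambda_R\|\theta\|$. □

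### B.6 Proof of Proposition 9

*Proof.* Let $U=\operatorname{span}\{\psi_j\}$. Choose finitely many elements of $B_E$ such that, on each $\psi\in U$, one of them has absolute value at least $\|\psi\|/2$. Their common annihilator in $E^*$ is infinite-dimensional. By (F2), it contains the range of a linear map $J:\mathbb R\times\mathbb R^n\to E^*$ with $|\xi|\le\|J\xi\|\le2|\xi|$. For $\psi\in U$, it follows that

$$\|\psi\|\le2\|\psi+J\xi\|,\qquad|\xi|\le3\|\psi+J\xi\|. \tag{6}$$

Put $s=\varepsilon/(2\eta)$. The domain consists of candidates $x_1,\dots,x_N$ and probes $z_0,\dots,z_n$, with features

$$\phi(x_j)=s\big(\psi_j+J(0,\beta_j)\big),\qquad\phi(z_l)=\rho\,J(3l+3,\mathbf e_l).$$

Here $\mathbf e_0=0$, the vectors $\mathbf e_1,\dots,\mathbf e_n$ are the standard basis, and $\rho>0$ is small enough that the probe features lie in $B_{E^*}$. The candidate features have norm at most $\varepsilon/2+108\varepsilon/\eta\le1$.

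**Value method.** The vectors $(3l+3,\mathbf e_l)$ form a basis of $\mathbb R^{n+1}$. The probe values therefore determine $\langle\theta,J\xi\rangle$ for all $\xi$, and hence every candidate value to within $s\eta=\varepsilon/2$. Evaluating all probes and the candidate predicted to be best gives regret at most $\varepsilon$ in $n+2$ evaluations.

**Order methods.** By Eq. (6), the functional

$$\Lambda_i\big(\psi+J(t,\xi)\big)=t-\langle\theta_i,\psi\rangle-\langle\alpha_i,\xi\rangle$$

is well defined on $U+\operatorname{range}J$ and has norm at most $2+3\sqrt2<7$. By (F1), $\Lambda_i/7$ is represented by an element of $B_E$. The corresponding objective $f_i$ satisfies

$$f_i(x_j)=-\frac s7\,\delta_{ij},\qquad f_i(z_l)=\frac\rho7\big(3l+3-\langle\alpha_i,\mathbf e_l\rangle\big).$$

The probe values are positive and strictly increasing in $l$. Every comparison not involving $x_i$ therefore has a default answer independent of $i$: candidates tie, candidates beat probes, and probes are ordered by index.

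Fix the random choices of an order method and run it with the default answers. It evaluates at most $N/2$ candidates. For every other index $i$, its run on $f_i$ is the same and has regret at least $s/7$. Averaging over $i$ and then over the random choices gives worst-case expected regret at least $s/14=\varepsilon/(28\eta)$. □

### B.7 Proof of Lemma 10

*Proof.* (a) Define $w_i\in\mathbb R^m$ by $\langle w_i,e\rangle=\langle\chi_i,ue\rangle$, so that $|w_i|\le3$. Let $G$ be an $n\times m$ matrix with independent $\mathcal N(0,1/n)$ entries, and put $y_j=u(I-G^\top G)e_j$. Then

$$\langle\chi_i,y_j\rangle+\langle Gw_i,Ge_j\rangle=\delta_{ij}. \tag{7}$$

For a unit vector $e$, split each row of $G$ into components parallel and orthogonal to $e$. This gives

$$G^\top Ge\ \overset{\mathrm d}{=}\ \frac{|\gamma|^2}{n}\,e+\frac{|\gamma|}{n}\,\zeta^\perp,$$

where $\gamma$ and $\zeta^\perp$ are independent standard Gaussians in $\mathbb R^n$ and $e^\perp$. Jensen's inequality gives $\|ue\|\le\ell(u)$ and $\mathbb E\|u\zeta^\perp\|\le\ell(u)$. Also $\mathbb E\big|1-|\gamma|^2/n\big|\le\sqrt{2/n}$ and $\mathbb E|\gamma|\le\sqrt n$. Therefore

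$$\mathbb E\|y_j\|\le3\ell(u)/\sqrt n,\qquad\mathbb E|Gw_j|\le3,\qquad\mathbb E|Ge_j|\le1.$$

By Markov's inequality, with probability at least $1/2$ none of these three quantities exceeds six times its bound. Some realization of $G$ thus has at least $\lceil k/2\rceil$ such indices $j$. Keep that many, and put $\eta=18\ell(u)/\sqrt n$.

- If $X=E^*$, take $\theta_i=\chi_i$, $\psi_i=y_i$, $\alpha_i=Gw_i/18$, and $\beta_i=18\,Ge_i$.
- If $X=E$, take $\theta_i=y_i/\eta$, $\psi_i=\eta\chi_i$, $\alpha_i=Ge_i/6$, and $\beta_i=6\,Gw_i$.

Equation (7), or its transpose in the second case, verifies Definition 8.

(b) Let $F=\ell_{r'}^k$, so that one of $F$ and $F^*=\ell_r^k$ is $\ell_q^k$. Apply (a) to $F$, using the identity $u:\ell_2^k\to\ell_q^k$ and the coordinate vectors. Since $q\ge2$, we have $\|u\|\le1$. Gaussian moment bounds and $\|\zeta\|_q\le k^{1/q}\|\zeta\|_\infty$ give

$$\ell(u)\le Ck^{1/q}\sqrt{\min\{q,\log2k\}}.$$

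Now embed $F^*$ in $E^*$ by a map that multiplies norms by factors between $1$ and $2$. By (F1), each element of $B_F$ is represented on this copy by an element of $E$ of norm at most $2$. After rescaling, the needle system transfers to $E$ with $\eta$ multiplied by $4$. □

### B.8 Proof of Theorem 11

*Proof.* Part (i) follows from Theorem 7 and (F3).

For (ii), fix $\varepsilon$ and $K$. For $k\ge24K$, put $n_k=\lfloor k/(4K)\rfloor-2$. Then $n_k\ge k/(8K)$ and $K(n_k+2)\le k/4$. It suffices to find an $(n_k,\lceil k/2\rceil,216\varepsilon)$-needle system for arbitrarily large $k$. Proposition 9 then proves the claim with $n=n_k+2$ and regret at least $1/(28\cdot216)>10^{-4}$.

If $E$ is not $K$-convex, then (F3) and Lemma 10(b) give systems with $\eta=C\sqrt{\log(2k)/n_k}$, which tends to zero. Otherwise, (F3) shows that some $X\in\{E,E^*\}$ fails weak cotype 2. Let $X'$ be the other space.

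**A bounded witness.** Let $H$ be large. There are a nonzero map $u_0$ from a finite-dimensional Euclidean space to $X$ and an index $k_0$ with $\sqrt{k_0}\,c_{k_0}(u_0)\ge H\ell(u_0)$. Choose $k_0$ to maximize the left side, and scale so that $c_{k_0}(u_0)=2$.

For $j=\lceil k_0/2\rceil$, maximality gives $c_j(u_0)\le2\sqrt2<3$. Hence there is a subspace $S$ of codimension less than $j$ on which $u=u_0|_S$ has norm at most $3$. Put $k=k_0-j+1\ge k_0/2$. A subspace of codimension less than $k$ in $S$ has codimension less than $k_0$ in the original space. Together with Jensen's inequality, this gives

$$c_k(u)\ge2,\qquad 2\le\|u\|\le\ell(u)\le\ell(u_0)\le3\sqrt k/H. \tag{8}$$

In particular, $k\ge4H^2/9$.

**Biorthogonal vectors.** Let $W\subset S$ be the bounded set of vectors representing the functionals $\chi\circ u$ with $\chi\in B_{X'}$. For every subspace $Q\subset S$ of dimension less than $k$,

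$$\sup_{w\in W}\operatorname{dist}(w,Q)=\|u|_{S\cap Q^\perp}\|\ge2.$$

The supremum of the volumes of parallelepipeds spanned by $k$ elements of $W$ is therefore positive and finite. Choose $w_1,\dots,w_k\in W$ attaining at least half of it. Comparing with the volume obtained by replacing one vector shows that each $w_i$ has distance at least $1$ from the span of the others. Their dual basis $e_1,\dots,e_k$ in $\operatorname{span}\{w_i\}$ thus satisfies $|e_i|\le1$.

Lemma 10(a) now applies. By Eq. (8), it gives an $(n_k,\lceil k/2\rceil,\eta)$-needle system with

$$\eta\le\frac{54}{H}\sqrt{\frac{k}{n_k}}\le\frac{54\sqrt{8K}}{H}.$$

As $H\to\infty$, we have $k\to\infty$ and eventually $\eta\le216\varepsilon$. □

### B.9 Proof of Theorem 12

*Proof.* The space $E^*$ contains $\ell_{p'}^k$ for every $k$. Apply Lemma 10(b) with $k=4T$ and rank $n-2\ge n/3$. This gives an $(n-2,2T,\eta)$-needle system with

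$$\eta=CT^{1/q}\sqrt{\min\{q,\log2T\}/n}.$$

Enlarge $C$ so that $\eta\ge216n^{-1/2}\ge216\varepsilon$. Proposition 9 then gives Eq. (3).

For $T=256nb^2$, we have $T^{1/q}\le16\,b\,n^{1/q}$. Also $\log2T\le Cb$, because $\varepsilon\le n^{-1/2}$. Since $1/2-1/q=|1/2-1/p|$, the lower bound in Eq. (4) follows.

For the upper bound, we use

$$\Gamma_m(E)\le\min\{\sqrt m,\ D_m(E^*)\}. \tag{9}$$

To verify the second bound, take linearly independent $\psi_1,\dots,\psi_k\in B_{E^*}$ with $k\le m$. Give their span a Euclidean norm satisfying $\|\psi\|\le|\psi|\le D_m(E^*)\|\psi\|$. In an orthonormal basis, $(\langle\theta_i,\psi_j\rangle)$ is the product of a square matrix with rows of length at most $1$ and one with columns of length at most $D_m(E^*)$. Hadamard's inequality gives the claim.

Finally, combine Eqs. (2) and (9), using (F5) when $1<p<\infty$ and the bound $\sqrt m$ when $p\in\{1,\infty\}$. □

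### B.10 Proof of Corollary 13

*Proof.* The lower bound in Appendix B.9 used only that $E^*$ contains $\ell_r^k$ for all $k$, and it produced the exponent $|1/2-1/r|$. By (F4), it applies with both $r=p_*$ and $r=q_*$.

For the upper bounds, use Eqs. (2) and (9). If $\omega=1/2$, the bound $\Gamma_m\le\sqrt m$ suffices. Otherwise $p_*>1$ and $q_*<\infty$. Since $1/p_*-1/q_*\le2\omega$, (F5) gives $D_m(E^*)=O(m^{2\omega+\delta})$.

If $E$ is a Banach lattice, so is $E^*$. We may assume $\omega+\delta<1/2$ and define $r$ by $1/r-1/2=\omega+\delta$. Then $1<r<p_*$ and $r'>q_*$, so (F5) gives $D_m(E^*)=O(m^{\omega+\delta})$. □

## C LIMITATION

The results concern simple regret with exact observations. The benchmark is a deterministic value method with a worst-case guarantee. Proposition 4 does not cover randomized or average-case value methods, and we claim no upper bound relative to them.

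The price is a supremum over feature maps, and the hard feature maps are constructed for the proof. A particular non-Hilbert class may lose much less. Algorithm 1 is analyzed only in evaluations. Its constants are large, and finding an unanchored point in a continuous domain may be computationally hard.

Three quantitative questions remain open. We do not know whether the squared logarithm in the budget is necessary. For $1<p<\infty$ with $p\ne2$, Eq. (3) is shown to be tight only at nearly linear budgets. For general Banach spaces, Theorem 11 is exact, but Corollary 13 determines the exponent only within a factor of two.
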